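# Locally linear embedding with one weight vector per point: a spectrum of optimal order on regularly sampled isometric manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm NEML of Wang and Zhang stabilizes locally linear embedding (LLE) by using many weight vectors at each point. This paper determines how much the additional vectors can improve the spectrum of the alignment matrix. We consider $N$ points sampled regularly from an isometric image of a bounded connected Lipschitz domain in $\mathbb R^d$. Each point has of order $k$ neighbors, where $k$ exceeds a constant and $k/N$ is small. We construct a single signed weight vector per point, with entries $O(1/k)$. For exact local coordinates, the $j$-th nonzero eigenvalue of the resulting LLE matrix has order $\min\{1,(jk/N)^{4/d}\}$ for every $j$. After normalization, this is also the order for NEML, and no system of exact weights does better. The weights can be computed from the data. For noise-free data they recover the isometric coordinates, up to an affine map, with relative error $O((k/N)^{1/d})$. We also find the optimal order of the spectral gap with $s\le k$ exact weight vectors per point and weight matrices of bounded norm.

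*Keywords:* Manifold learning; Weight vector; Alignment matrix; Spectral gap; Saddle-point matrix

## 1. Introduction

Local spectral methods for dimensionality reduction compute global coordinates from linear relations among nearby points. Locally linear embedding (LLE) [12] uses one relation per point. Hessian LLE [4] and local tangent space alignment [21] use several. In each method the relations are assembled into an alignment matrix, and the embedding is read from the eigenvectors of its $d+1$ smallest eigenvalues. The reliability of the output depends on how well these eigenvalues are separated from the others [2,8,19].

Wang and Zhang [16,20] traced the instability of LLE in dimension $d>1$ to its use of a single weight vector. Their algorithm NEML, also known as modified LLE, uses up to $k-d$ weight vectors for a point with $k$ neighbors. They showed that the true coordinates of an isometric manifold have a small cost, but they did not estimate the spectral gap.

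Later work supports their diagnosis for the usual weights. Ting and Jordan [14] observed that the interior penalty of Laplacian type associated with single weights does not detect harmonic quadratic functions. Wu and Wu [17,18] analyzed the limiting operators of LLE. Lin and Chen [9] found in experiments with random relations that at least two per point appear to be needed.

The positive results that we know for single weights do not control the gap. Goldberg and Ritov [6] constructed weights that are insensitive to noise and give the true coordinates a small cost. Gortler, Gotsman, Liu and Thurston [7] proved that, for generic points in $\mathbb R^d$ and a $(d+1)$-connected graph, one relation per point can give a null space of the correct dimension $d+1$. Their theorem bounds neither the weights nor the next eigenvalue.

This paper shows that suitably chosen single weights give a spectrum of the best possible order. We assume a regular sample of an isometric manifold with a Lipschitz parameter domain, with $k$ above a constant and $k/N$ small. The results are as follows.

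1. For exact local coordinates, one weight vector per point reproduces every eigenvalue of the NEML matrix divided by $k$, within constant factors independent of $N$, $k$ and the index (Theorems 4.1 and 6.1).
2. The weights can be computed locally from curved and slightly noisy data. LLE with these weights provably recovers the isometric coordinates (Theorem 5.1).
3. With $s\le k$ exact weight vectors per point and weight matrices of bounded norm, the largest possible gap has order $\min\{s,k(k/N)^{4/d}\}$. For $k\le N^{4/(d+4)}$, multiple weights therefore gain at most a constant factor (Theorem 6.2).

The idea is that a cluster of points has many more degrees of freedom than are needed to describe a value and a gradient. We use $d^2$ of the spare ones as multipliers for the entries of the Hessian. This turns an overdetermined system of constraints into a square system, which can be read as one equation per point.

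The ingredients come from other areas. The passage to a square system is modeled on the augmented matrix of least squares [1] and on the Herrmann–Miyoshi mixed method for plates [10]. The stability proof adapts arguments of Verfürth [15] and of Brezzi and Pitkäranta [3]. Neighboring frames are compared by transition matrices, as in [13].

Section 2 gives an upper bound for arbitrary exact weights. Section 3 constructs the square system, and Section 4 converts it into weights. Isometric manifolds are treated in Section 5, and the comparison with NEML is made in Section 6. The proofs are in the Appendix.

## 2. Limits on the stability of local reconstruction weights

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary. It need not be convex and may have holes. Let $f$ be an injective $C^2$ map from a neighborhood of $\overline\Omega$ into $\mathbb R^m$ whose Jacobian satisfies $f'^Tf'=I$. The data are

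$$x_i=f(\tau_i)+\varepsilon_i,\qquad \tau_i\in\Omega,\quad \|\varepsilon_i\|\le\nu,\quad i=1,\dots,N.$$

Put $h=(k/N)^{1/d}$. We assume that the sample is *regular*, meaning that for a fixed $\kappa$,

$$\kappa^{-1}k\le \#\{i:\|\tau_i-\tau\|<h\}\le\kappa k\qquad\text{for all }\tau\in\Omega. \tag{2.1}$$

Grids are regular once $k$ exceeds a constant. By Chernoff's bound and a covering argument, independent samples from a density bounded above and below are regular with high probability when $k\ge C\log N$.

Let $\delta=Lh$, where $L\ge1$ is a constant depending on $\Omega$, fixed in Lemma 3.1. The neighbor sets $J_i$ may be any sets such that, for a fixed $\rho$,

$$\{j\ne i:\|\tau_j-\tau_i\|\le14\delta\}\subset J_i\subset\{j\ne i:\|\tau_j-\tau_i\|\le\rho\delta\}. \tag{2.2}$$

**Standing assumptions.** All statements assume (2.1), (2.2), $k\ge k_0$ and $h\le h_0$. The thresholds $k_0,h_0$, the positive constants $c,C$, and the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\Omega,f,\kappa,\rho$. Eigenvalues $\lambda_l$ and singular values $\sigma_l$ are both listed in **increasing** order, and $\|\cdot\|$ is the 2-norm.

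By covering and packing, (2.1) implies that a ball of radius $r\ge h$ contains $\lesssim Nr^d$ of the $\tau_i$. It contains $\gtrsim Nr^d$ of them if it lies in $\Omega$. Also $k_i=|J_i|\asymp k$.

A weight vector $w=(w_j)_{j\in J_i}$ is *exact* if $\sum_jw_j=1$ and $\sum_jw_j\tau_j=\tau_i$. Suppose that point $i$ has $s_i$ weight vectors, stored as the columns of a $k_i\times s_i$ matrix $W_i$. The alignment matrix $\Phi$ is the symmetric matrix defined by

$$t^T\Phi t=\sum_{i=1}^N\|t_i\mathbf 1_{s_i}-W_i^Tt_{J_i}\|^2,\qquad t\in\mathbb R^N. \tag{2.3}$$

LLE is the case $s_i=1$. For exact weights, the null space of $\Phi$ contains the *affine vectors* $t_i=\alpha+\gamma^T\tau_i$, and the spectral gap is $\lambda_{d+2}(\Phi)$. Define

$$\mu_j=\min\{1,(jk/N)^{4/d}\}=\min\{1,h^4j^{4/d}\}.$$

The following bound comes from a standard test function argument. It serves as the benchmark for our construction.

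**Theorem 2.1.** *If all weight vectors are exact and $\|W_i\|\le\Lambda$ for all $i$, then*

$$\lambda_{d+1+j}(\Phi)\lesssim\Lambda^2k\,\mu_j,\qquad 1\le j\le N-d-1.$$

*If also $s_i\le s$ for all $i$, then $\lambda_l(\Phi)\le2s(1+\Lambda^2)$ for $l\le N/2$.*

For single weights with entries $O(1/k)$, the gap is thus $O(h^4)$. Natural choices fall short of this order when $d\ge2$, for the reason noted in [14].

To see this, let the $\tau_i$ be the points of a cubic lattice in $\Omega$. Take exact weights with entries $O(1/k)$, and use one stencil $(w_\xi)$ at all points farther than $\rho\delta$ from the boundary. The single linear condition $\sum_\xi w_\xi q(\xi)=0$ is satisfied by some quadratic form $q$ of unit norm. The vector $(q(\tau_i))$ has residual $O(h^2)$ at the $O(hN)$ points near the boundary, and residual zero elsewhere. Its squared distance from the affine vectors is $\gtrsim N$. Hence $\lambda_{d+2}(\Phi)=O(h^5)$. To reach the order $h^4$, the weights must vary from point to point even on a lattice.

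## 3. A local saddle-point matrix

Choose landmarks $\zeta_p=\tau_{i_p}$, $p=1,\dots,n$, a partition of $\{1,\dots,N\}$ into cells $\mathcal C_p$, and a symmetric adjacency relation $p\sim q$ between distinct landmarks, such that

$$\{j:\|\tau_j-\zeta_p\|<\delta/4\}\subset\mathcal C_p\subset\{j:\|\tau_j-\zeta_p\|\le2\delta\}, \tag{3.1}$$

$$\|\zeta_p-\zeta_q\|\le8\delta\ \Longrightarrow\ p\sim q\ \Longrightarrow\ \|\zeta_p-\zeta_q\|\le10\delta\qquad(p\ne q). \tag{3.2}$$

For example, one can use the Voronoi cells of a maximal $\delta$-separated subset of the $\tau_i$. By (3.1), the landmarks are $\delta/4$-separated. Thus $n\lesssim\delta^{-d}$, the adjacency graph has bounded degree, and $|\mathcal C_p|\asymp k$.

Suppose that each $p$ has local coordinates $y_j^p\in\mathbb R^d$ for the indices $j$ in $\mathcal C_p$ and in the adjacent cells. We assume that

$$\|y_j^p-O_p(\tau_j-\zeta_p)/\delta\|\le\eta \tag{3.3}$$

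for some orthogonal matrices $O_p$, which need not be known. The case $\eta=0$ is called *ideal*. Let $Y_p$ be the matrix with rows $k^{-1/2}[1,(y_j^p)^T]$, $j\in\mathcal C_p$.

**Lemma 3.1.** *If $L$ is large enough and $\eta$ is small enough, both in terms of $\Omega$, then all $d+1$ singular values of $Y_p$ are $\asymp1$. Moreover, there is a matrix $Z_p$ with $d^2$ orthonormal columns and entries $O(k^{-1/2})$ such that $Y_p^TZ_p=0$.*

For $q\sim p$, determine $y_{pq}\in\mathbb R^d$ and $P_{pq}\in\mathbb R^{d\times d}$ by the least squares fit

$$y_j^p\approx y_{pq}+P_{pq}\,y_j^q,\qquad j\in\mathcal C_q. \tag{3.4}$$

The coefficients $O_p(\zeta_q-\zeta_p)/\delta$ and $O_pO_q^T$ leave a residual $O(\eta)$ at every $j$. So Lemma 3.1 gives

$$y_{pq}=O_p(\zeta_q-\zeta_p)/\delta+O(\eta),\qquad P_{pq}=O_pO_q^T+O(\eta). \tag{3.5}$$

Set $y_{pp}=0$. For $q=p$ or $q\sim p$, define

$$\psi^p_q(y)=\max\{0,4-\|y-y_{pq}\|\},\qquad \varphi^p_q=\frac{\psi_q^p}{\max\{1,\sum_r\psi^p_r\}},\qquad \omega_{pq}=\int_{\mathbb R^d}\varphi_p^p\,\nabla\varphi_q^p\,dy. \tag{3.6}$$

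Each cell carries three unknowns: a value $a_p\in\mathbb R$, a gradient $g_p\in\mathbb R^d$ and a multiplier $b_p\in\mathbb R^{d\times d}$. Collect them in a vector $z=(a,g,b)$ of length $n'=(1+d+d^2)n$, and write $e_{pq}=P_{pq}g_q-g_p$. The symmetric indefinite matrix $K$ is defined by

$$\begin{aligned}z^TKz=\sum_p\sum_{q\sim p}\Big[&(a_q-a_p-g_p^Ty_{pq})^2+\|e_{pq}\|^2+2e_{pq}^Tb_p\,\omega_{pq}\\&-\|P_{pq}b_qP_{pq}^T-b_p\|_F^2\Big]-\delta^2\sum_p\|b_p\|_F^2.\end{aligned} \tag{3.7}$$

The first two terms form a discrete Hessian energy, whose Rayleigh quotients on smooth functions are $O(h^4)$ in the ideal case. This would be too small, because LLE squares the matrix built from its weights. Coupling the Hessian to the multipliers raises the relevant singular values to order $h^2$.

**Theorem 3.2.** *Assume (3.1)–(3.3) with $\eta\le ch$ for a sufficiently small constant $c$. Then*

$$\sigma_{d+1+j}(K)\gtrsim h^2j^{2/d},\qquad1\le j\le n'-d-1.$$

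## 4. SPLLE: locally linear embedding with saddle-point weights

We now store the unknowns of each cell in the values at its points. Let $Q$ be the $N\times n'$ matrix that is block diagonal with respect to the cells, with blocks $[Y_p,Z_p]$. Thus

$$(Qz)_j=k^{-1/2}(a_p+g_p^Ty_j^p)+(Z_p\operatorname{vec}b_p)_j,\qquad j\in\mathcal C_p.$$

With $R=(Q^TQ)^{-1}Q^T$, define

$$A=I-QR+R^TKR,\qquad w_{ji}=-A_{ij}/A_{ii}\quad(j\in J_i). \tag{4.1}$$

Each point receives the single weight vector $w_i=(w_{ji})_{j\in J_i}$. As in LLE and NEML, its entries may have either sign. Let $\Phi^{SP}$ be the corresponding matrix (2.3).

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, the weights (4.1) are well defined, and the following statements hold.*

1. *For every $i$, $\ \sum_jw_{ji}=1$, $\ \max_j|w_{ji}|\lesssim1/k$, and $\ \|\tau_i-\sum_jw_{ji}\tau_j\|\lesssim\eta h$.*
2. *$\lambda_{d+1+j}(\Phi^{SP})\gtrsim\mu_j$ for $1\le j\le N-d-1$.*
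3. *If $\eta=0$, then the weights are exact, the null space of $\Phi^{SP}$ consists precisely of the affine vectors, and $\lambda_{d+1+j}(\Phi^{SP})\asymp\mu_j$ for all these $j$.*

Taking the cells and the local coordinates from the data gives the following method.

**Algorithm SPLLE.** Given $x_1,\dots,x_N$, the dimension $d$ and the scale $\delta$, compute $T\in\mathbb R^{d\times N}$ as follows.

1. Select a maximal set of points $x_{i_p}$ with mutual distances at least $\delta$. Assign each index $j$ to the cell of a landmark nearest to $x_j$. Put $p\sim q$ if $0<\|x_{i_p}-x_{i_q}\|\le9\delta$.
2. Let $U_p$ consist of the $d$ dominant left singular vectors of $[x_j-x_{i_p}]_{j\in\mathcal C_p}$. Set $y_j^p=U_p^T(x_j-x_{i_p})/\delta$.
3. Form $K$ by (3.4), (3.6) and (3.7), form $Z_p$ as in the proof of Lemma 3.1, and compute the weights (4.1).
4. Compute orthonormal eigenvectors $u_1=\mathbf 1/\sqrt N,u_2,\dots,u_{d+1}$ for the $d+1$ smallest eigenvalues of $\Phi^{SP}$. Return $T=[u_2,\dots,u_{d+1}]^T$.

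Once the cells are chosen, each weight vector depends only on data within distance $O(h)$. No global system is solved before Step 4, which is the usual last step of LLE.

## 5. An analysis of SPLLE for isometric manifolds

Let $T^*=[\tau_1,\dots,\tau_N]$. Following [16], we measure an embedding by its relative affine error

$$\operatorname{dev}(T)=\min_{v\in\mathbb R^d,\ X\in\mathbb R^{d\times d}}\frac{\|T^*-v\mathbf 1^T-XT\|}{\|T^*\|}.$$

A small cost for $T^*$ does not by itself bound this error, since other vectors may have an equally small cost. Theorem 4.1 excludes that possibility.

**Theorem 5.1.** *Suppose that $\nu\le ch^2$ for a sufficiently small constant $c$. Then the weights computed by SPLLE with $\delta=Lh$ satisfy $\|x_i-\sum_jw_{ji}x_j\|\lesssim h^2$, and*

$$\lambda_{d+1}(\Phi^{SP})\lesssim(h^3+\nu)^2,\qquad \lambda_{d+1+j}(\Phi^{SP})\gtrsim\mu_j\quad(1\le j\le N-d-1).$$

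*The output satisfies*

$$\operatorname{dev}(T)\lesssim h+\nu/h^2.$$

Thus the weights are approximately optimal for reconstructing the data, and the embedding is consistent when $h\to0$ and $\nu=o(h^2)$.

## 6. Comparison with NEML

### 6.1. Alignment matrices

We compare the ideal versions of the two methods. For NEML this means that it is applied to the points $\tau_i$, with $s_i=k_i-d$ and with the regularization parameter tending to zero.

Let $V_i$ be an orthonormal basis matrix of the null space of $[\tau_j-\tau_i]_{j\in J_i}$. Put $v_i=V_i^T\mathbf 1$ and $\alpha_i=\|v_i\|/\sqrt{s_i}$. Let $\Pi_i$ be the Householder matrix, or the identity, with $\Pi_iv_i=\alpha_i\mathbf 1$. Formula (4.3) of [16] becomes

$$W_i=(1-\alpha_i)^2w_i^*\mathbf 1^T+(2-\alpha_i)V_i\Pi_i,\qquad w_i^*=V_iv_i/\|v_i\|^2. \tag{6.1}$$

Denote the resulting alignment matrix by $\Phi^{NEML}$.

**Theorem 6.1.** *In the ideal case, $\Phi^{SP}$ and $\Phi^{NEML}$ have the same null space, and*

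$$\lambda_{d+1+j}(\Phi^{SP})\asymp k^{-1}\lambda_{d+1+j}(\Phi^{NEML})\asymp\mu_j,\qquad1\le j\le N-d-1.$$

The scalar $k^{-1}$ has no effect on an embedding. Every ratio of nonzero eigenvalues therefore has the same order for the two methods. In particular, the ratio of the largest eigenvalue to the gap is of order $h^{-4}$ for both. The proof also shows that $\|W_i\|\asymp1$, so NEML itself attains the first bound of Theorem 2.1.

### 6.2. The number of weight vectors

One can also fix a bound on $\|W_i\|$ and ask how large the eigenvalues can be made with $s$ weight vectors.

**Theorem 6.2.** *Fix a sufficiently large constant $\Lambda$. Let $1\le s\le k$, $j\ge1$ and $d+1+j\le N/2$. Over all systems of exact weights with $s_i\le s$ and $\|W_i\|\le\Lambda$,*

$$\max\lambda_{d+1+j}(\Phi)\asymp\min\{s,\ k(jk/N)^{4/d}\},$$

*with constants that may also depend on $\Lambda$. For each $s$, one system attains this order for all such $j$.*

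Multiple weights thus improve the optimal gap by an unbounded factor only when $k/N^{4/(d+4)}$ is unbounded.

These comparisons concern eigenvalues. We do not claim that the two cost functions are comparable on every vector. The constants $k_0$ and $L$ have not been optimized, and no claim is made about practical performance for small neighborhoods.

## Appendix

We use the Poincaré inequality on $\Omega$ and on balls, together with three standard facts about bounded connected Lipschitz domains.

**(F1)** There is $\theta\in(0,1)$ such that $\Omega\cap B(\tau,r)$ contains a ball of radius $\theta r$, for all $\tau\in\Omega$ and all sufficiently small $r$. This follows from the cone condition.

**(F2)** For every $l\ge1$ there is a subspace of $H^1(\Omega)$ of codimension $l-1$ on which $\|G\|_{L^2}^2\lesssim l^{-2/d}\|G\|_{H^1}^2$. This follows from Weyl's law for the Neumann Laplacian [11].

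**(F3)** Every $G\in L^2(\Omega)$ with mean zero is the divergence of a field $X\in H_0^1(\Omega;\mathbb R^d)$ with $\|X\|_{H^1}\lesssim\|G\|_{L^2}$ [5, Chapter I, §2].

**Proof of Theorem 2.1.** Let $\ell_i$ be any affine function with $\ell_i(\tau_i)=t_i$. By exactness,

$$\|t_i\mathbf 1-W_i^Tt_{J_i}\|^2\le\Lambda^2\sum_{j\in J_i}(t_j-\ell_i(\tau_j))^2. \tag{A.1}$$

Every index belongs to $O(k)$ neighbor sets. Taking $\ell_i$ constant therefore gives $\|\Phi\|\lesssim\Lambda^2k$.

Let $l=d+1+j$. The domain contains $l$ disjoint balls $B(\xi,4r)$ with $r\asymp j^{-1/d}$. If $r<\rho\delta$, then $\mu_j\gtrsim1$ and the norm bound suffices.

Otherwise fix a smooth function $\chi$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. For each center $\xi$, put $t_i=\chi((\tau_i-\xi)/r)$. Then $\|t\|^2\gtrsim Nr^d$, and the $i$-th term of (2.3) vanishes unless $\tau_i\in B(\xi,3r)$. Using first-order Taylor polynomials in (A.1) gives

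$$t^T\Phi t\lesssim Nr^d\,\Lambda^2k\,(h/r)^4.$$

These $l$ vectors are mutually orthogonal and mutually $\Phi$-orthogonal. The first assertion follows from the minimax principle. The second follows from $\operatorname{trace}\Phi\le Ns(1+\Lambda^2)$. □

**Proof of Lemma 3.1.** The matrix $Y_p$ has $O(k)$ entries of size $O(k^{-1/2})$, so $\|Y_p\|\lesssim1$.

By (F1), $\Omega\cap B(\zeta_p,\delta/4)$ contains a ball $B(\xi_0,\theta\delta/4)$. Let $\xi_1,\dots,\xi_d$ be obtained by moving $\xi_0$ a distance $\theta\delta/8$ along the coordinate axes. If $L\ge16/\theta$, each $B(\xi_l,h)$ lies in this ball and contains at least $k/\kappa$ points of the cell.

For a unit vector $(a,g)\in\mathbb R^{d+1}$, the function $a+g^TO_p(\tau-\zeta_p)/\delta$ has modulus at least $c_\theta$ at one of the $\xi_l$, where $c_\theta>0$ depends only on $\theta$ and $d$. For $\tau_j\in B(\xi_l,h)$, the number $a+g^Ty_j^p$ differs from that value by at most $1/L+\eta$. If $1/L+\eta\le c_\theta/2$, it follows that $\sigma_1(Y_p)^2\ge c_\theta^2/(4\kappa)$.

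To construct $Z_p$, choose disjoint blocks of $d+2$ indices in $\mathcal C_p$ and arrange them in $d^2$ groups of

$$k'=\lfloor|\mathcal C_p|/(d^2(d+2))\rfloor\asymp k$$

blocks each. Every block supports a unit vector orthogonal to the $d+1$ columns of $Y_p$. Sum these vectors within each group and divide by $\sqrt{k'}$. The resulting $d^2$ vectors have the required properties. □

**Proof of Theorem 3.2.** The substitution $g_p\mapsto O_pg_p$, $b_p\mapsto O_pb_pO_p^T$ is orthogonal. It transforms (3.7) into the form built from the coordinates $O_p^Ty_j^p$. So we may assume that $O_p=I$.

For an array $u=(u_p)$ of scalars, vectors or matrices, let $\|u\|$ be the Euclidean norm of all its entries, and put

$$\|Du\|^2=\sum_p\sum_{q\sim p}\|u_q-u_p\|_F^2,\qquad\|u\|_*^2=\|Du\|^2+\delta^2\|u\|^2.$$

Define the positive definite matrix $H$ by

$$z^THz=\|a\|_*^2+\|g\|^2+\|b\|_*^2.$$

*Step 1: interpolation and the spectrum of $H$.* Let $B_p=B(\zeta_p,4\delta)$, and define

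$$\psi_p(\tau)=\max\{0,4-\|\tau-\zeta_p\|/\delta\},\qquad\varphi_p=\frac{\psi_p}{\max\{1,\sum_r\psi_r\}}.$$

The function $\varphi_p$ vanishes outside $B_p$ and has Lipschitz constant $O(1/\delta)$. By (2.1) and (3.1), every point of $\Omega$ is within $3\delta$ of a landmark. Hence $\sum_p\varphi_p=1$ on $\Omega$.

Put $\mathcal Iu=\sum_pu_p\varphi_p$. By (3.2),

$$\mathcal Iu-u_p=\sum_{q\sim p}(u_q-u_p)\varphi_q\qquad\text{on }\Omega\cap B_p.$$

The sets $\Omega\cap B_p$ cover $\Omega$ with bounded overlap, and each has volume $\asymp\delta^d$ by (F1). Integration over these sets gives, with function norms taken on $\Omega$,

$$\|\nabla\mathcal Iu\|_{L^2}^2\lesssim\delta^{d-2}\|Du\|^2,\qquad\|\mathcal Iu\|_{H^1}^2\lesssim\delta^{d-2}\|u\|_*^2, \tag{A.2}$$

$$\|u\|^2\lesssim\delta^{-d}\|\mathcal Iu\|_{L^2}^2+\|Du\|^2. \tag{A.3}$$

Let $\bar u$ be the mean of $\mathcal Iu$ over $\Omega$. Applying (A.3) to $u-\bar u$, and then the Poincaré inequality and (A.2), yields

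$$\|u-\bar u\|_*\lesssim\|Du\|. \tag{A.4}$$

By (F2), (A.2) and (A.3), there is a subspace of scalar arrays of codimension at most $l-1$ on which

$$\|u\|^2\lesssim(\delta^{-2}l^{-2/d}+1)\|u\|_*^2.$$

Since $l\le n\lesssim\delta^{-d}$, the $l$-th eigenvalue of the form $\|\cdot\|_*^2$ is $\gtrsim\delta^2l^{2/d}$. The same bound holds for $I_n$. The matrix $H$ is a direct sum of $1+d+d^2$ matrices of these two kinds, so

$$\lambda_l(H)\gtrsim\delta^2l^{2/d},\qquad1\le l\le n'. \tag{A.5}$$

*Step 2: a Schur complement estimate.* Let $K_0$ be the ideal matrix for the same cells and graph. Its coefficients are

$$y_{pq}=(\zeta_q-\zeta_p)/\delta,\qquad P_{pq}=I,\qquad\omega_{pq}=\delta^{1-d}\int_{\mathbb R^d}\varphi_p\nabla\varphi_q\,d\tau.$$

The last formula holds because, on $B_p$, only $\psi_p$ and the $\psi_r$ with $r\sim p$ can be nonzero. Splitting $z$ into $u=(a,g)$ and $b$, write

$$K_0=\begin{bmatrix}S&B^T\\B&-M\end{bmatrix},\qquad H=\begin{bmatrix}H_1&0\\0&M\end{bmatrix},\qquad E(u)=u^T(S+B^TM^{-1}B)u.$$

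Here $S$ is positive semidefinite, and

$$\|Dg\|^2\le E(u),\qquad|\langle b,Bu\rangle|\le E(u)^{1/2}\|b\|_*. \tag{A.6}$$

Both $S$ and $B$ vanish on the $(d+1)$-dimensional space

$$\mathcal A=\{(a,g):a_p=\alpha+\gamma^T\zeta_p/\delta,\ g_p=\gamma,\ \text{ with }\alpha\in\mathbb R,\ \gamma\in\mathbb R^d\}.$$

We claim that

$$\min_{u_0\in\mathcal A}(u-u_0)^TH_1(u-u_0)\lesssim E(u). \tag{A.7}$$

Let $G=\mathcal Ig-\bar g$. Applying (F3) to each component gives $X\in H_0^1(\Omega;\mathbb R^{d\times d})$ with row-wise divergence $-G$ and $\|X\|_{H^1}\lesssim\|G\|_{L^2}$. Extend $X$ by zero, and let $b_p$ be its mean over $B_p$. The Poincaré inequality on $B_p$ and on $B(\zeta_p,14\delta)$, together with Jensen's inequality and bounded overlap, gives

$$\|X-b_p\|_{L^2(B_p)}\lesssim\delta\|\nabla X\|_{L^2(B_p)},\qquad\|b\|_*\lesssim\delta^{1-d/2}\|G\|_{L^2}. \tag{A.8}$$

By definition,

$$\delta^{d-1}\langle b,Bu\rangle=\sum_{p,q}\int_{\mathbb R^d}\varphi_p\,(g_q-g_p)^Tb_p\nabla\varphi_q\,d\tau.$$

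The sum may run over all pairs because the terms with $q\not\sim p$ vanish. Replace $b_p$ by $X(\tau)$ in each integral. By (A.8) and the Cauchy–Schwarz inequality, the sum changes by $O(\delta^{d/2}\|Dg\|\,\|G\|_{L^2})$.

The field $X$ vanishes outside $\Omega$, while $\sum_p\varphi_p=1$ and $\sum_q\nabla\varphi_q=0$ inside $\Omega$. So the new sum equals

$$\int_\Omega\sum_qg_q^TX\nabla\varphi_q=\int_\Omega\langle X,\nabla G\rangle=-\int_\Omega G^T\operatorname{div}X=\|G\|_{L^2}^2.$$

Using (A.6) and (A.8), we obtain

$$\|G\|_{L^2}^2\lesssim\delta^{d/2}E(u)^{1/2}\|G\|_{L^2}.$$

Now (A.3) gives $\|g-\bar g\|^2\lesssim E(u)$.

Next put $a'_p=a_p-\bar g^T\zeta_p/\delta$. Then

$$a'_q-a'_p=(a_q-a_p-g_p^Ty_{pq})+(g_p-\bar g)^Ty_{pq},$$

so $\|Da'\|^2\lesssim E(u)$. By (A.4), the choice $\gamma=\bar g$, $\alpha=\overline{a'}$ proves (A.7).

*Step 3: the ideal pencil.* The symmetric pencil $K_0z=\lambda Hz$ has eigenvalue zero on $\mathcal A\times\{0\}$. The $H$-orthogonal complement of this space has a basis of eigenvectors. Let $z=(u,b)$ be one of them, and suppose that $|\lambda|<1$.

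The second block equation is $Bu=(1+\lambda)Mb$, so $u\ne0$. The first then gives

$$\lambda\,u^TH_1u=u^TSu+\frac{u^TB^TM^{-1}Bu}{1+\lambda}\ge\tfrac12E(u)\gtrsim u^TH_1u.$$

The last inequality is (A.7), since $u$ is $H_1$-orthogonal to $\mathcal A$. Consequently

$$\sigma_{d+2}(H^{-1/2}K_0H^{-1/2})\gtrsim1. \tag{A.9}$$

*Step 4: inexact coordinates.* By (3.5), $y_{pq}$ and $P_{pq}$ are within $O(\eta)$ of their ideal values. The functions $\varphi_q^p$ are therefore uniformly within $O(\eta)$ of their ideal versions $\tilde\varphi_q^p$. All these functions have bounded supports and bounded Lipschitz constants. Integration by parts shows that the change in $\omega_{pq}$ is

$$\int(\varphi_p^p-\tilde\varphi_p^p)\nabla\varphi_q^p-\int(\varphi_q^p-\tilde\varphi_q^p)\nabla\tilde\varphi_p^p=O(\eta).$$

Comparing the terms of (3.7), and using $\|b\|\le\|b\|_*/\delta$ and $\eta\le\delta\le1$, we find

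$$|z^T(K-K_0)z|\lesssim\eta\big(\|Da\|^2+\|g\|^2+\|g\|\|b\|+\|b\|\|Db\|+\eta\|b\|^2\big)\lesssim\frac\eta\delta\,z^THz.$$

Put $\hat K=H^{-1/2}KH^{-1/2}$. If $\eta/h$ is small enough, (A.9) and Weyl's perturbation inequality give $\sigma_{d+2}(\hat K)\gtrsim1$.

*Step 5: counting singular values.* Let $l=\lceil j/2\rceil$. Require both $z$ and $Kz$ to be orthogonal to the first $l-1$ eigenvectors of $H$. Require also that $H^{1/2}z$ be orthogonal to the first $d+1$ right singular vectors of $\hat K$. These are at most $2(l-1)+d+1\le d+j$ linear conditions. Under them,

$$\|Kz\|\ge\lambda_l(H)^{1/2}\|\hat KH^{1/2}z\|\gtrsim\lambda_l(H)^{1/2}\|H^{1/2}z\|\ge\lambda_l(H)\|z\|.$$

The minimax principle and (A.5) complete the proof. □

**Proof of Theorem 4.1.** By Lemma 3.1, all singular values of $Q$ are $\asymp1$. Each row of $Q$ and each column of $R$ has $O(1)$ nonzero entries, all of size $O(k^{-1/2})$. The entries of $K$ are $O(1)$ and couple only equal or adjacent cells. Hence

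$$(A-I)_{ij}=O(1/k),\qquad A_{ij}=0\ \text{ if }\|\tau_i-\tau_j\|>14\delta.$$

For $k\ge k_0$, the entries of $\Delta=\operatorname{diag}(A_{ii})$ lie in $[1/2,3/2]$. So the weights are well defined and are $O(1/k)$. By (2.2),

$$t_i-\sum_jw_{ji}t_j=(\Delta^{-1}At)_i,\qquad\Phi^{SP}=A\Delta^{-2}A\succeq\tfrac49A^2. \tag{A.10}$$

Note also that $AQ=R^TK$. We have $\mathbf 1=Qz$ for $a_p=\sqrt k$, $g=0$, $b=0$, and this $z$ satisfies $Kz=0$. Thus $A\mathbf 1=0$, and the weights sum to one.

Now let $t_j=\gamma^T\tau_j$ with $\|\gamma\|=1$, and take

$$a_p=\sqrt k\,\gamma^T\zeta_p,\qquad g_p=\sqrt k\,\delta\,O_p\gamma,\qquad b=0.$$

By (3.3), the entries of $t-Qz$ are $O(\eta\delta)$. By (3.5), the quantities $a_q-a_p-g_p^Ty_{pq}$ and $e_{pq}$ are $O(\sqrt k\,\eta\delta)$. Since $b=0$, each entry of $Kz$ is a combination of boundedly many of these quantities with bounded coefficients. The absolute row sums of $A$ are bounded as well. So every entry of

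$$At=R^TKz+A(t-Qz)$$

is $O(\eta\delta)$. This proves statement 1.

Write $Q=U\Gamma$, where $U^TU=I$ and $\Gamma=(Q^TQ)^{1/2}$. Then

$$A=(I-UU^T)+U\,\Gamma^{-1}K\Gamma^{-1}\,U^T. \tag{A.11}$$

The singular values of $A$ are those of $\Gamma^{-1}K\Gamma^{-1}$ together with $N-n'$ ones. Since $\sigma_l(\Gamma^{-1}K\Gamma^{-1})\ge\|\Gamma\|^{-2}\sigma_l(K)$, Theorem 3.2 gives

$$\sigma_{d+1+j}(A)\gtrsim\min\{1,h^2j^{2/d}\}.$$

Statement 2 follows from (A.10).

If $\eta=0$, statement 1 shows that the weights are exact. The affine vectors form a space of dimension $d+1$ by Lemma 3.1, and by statement 2 they are the whole null space. The upper bound in statement 3 is Theorem 2.1 with $\Lambda^2=C/k$. □

**Proof of Theorem 5.1.** An injective immersion is bi-Lipschitz on the compact set $\overline\Omega$. Together with Taylor's formula and $\nu\le h^2$, this shows that $\|x_i-x_j\|$ and $\|\tau_i-\tau_j\|$ differ by $O(\delta^2)$ whenever either is at most $10\delta$. For small $h$ the difference is at most $\delta/10$. So Step 1 of the algorithm gives (3.1) and (3.2).

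Fix $p$ and put $F=f'(\zeta_p)$. For $\xi_j=\tau_j-\zeta_p$ with $\|\xi_j\|\le12\delta$, write

$$x_j-x_{i_p}=F\xi_j+r_j.$$

Differentiating $f'^Tf'=I$ and using the symmetry of second derivatives gives $f'^T\partial_l\partial_{l'}f=0$ for all $l,l'$. Hence $F^T\partial_l\partial_{l'}f=O(\delta)$ within distance $12\delta$ of $\zeta_p$. Taylor's formula then yields

$$\|r_j\|\lesssim\delta^2,\qquad\|F^Tr_j\|\lesssim\delta^3+\nu.$$

By Lemma 3.1, applied to ideal coordinates, the $d$ nonzero singular values of $[F\xi_j]_{j\in\mathcal C_p}$ are $\gtrsim\delta\sqrt k$. The matrix $[r_j]_{j\in\mathcal C_p}$ has norm $O(\delta^2\sqrt k)$. Thus the $d$ largest singular values of $G_p=[x_j-x_{i_p}]_{j\in\mathcal C_p}$ are $\gtrsim\delta\sqrt k$, while $\|(I-FF^T)G_p\|\lesssim\delta^2\sqrt k$. It follows that

$$\|(I-FF^T)U_p\|\lesssim\delta.$$

Hence $U_p^TFF^TU_p=I+O(\delta^2)$, and $U_p^TF=O_p+O(\delta^2)$ for an orthogonal matrix $O_p$. Therefore

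$$\delta y_j^p=U_p^TF(\xi_j+F^Tr_j)+U_p^T(I-FF^T)r_j=O_p\xi_j+O(\delta^3+\nu).$$

So (3.3) holds with $\eta\lesssim h^2+\nu/h$, and Theorem 4.1 applies when $h$ and $\nu/h^2$ are small enough. This gives the lower bounds on the eigenvalues. The bound on the reconstruction error follows from Theorem 4.1(1) and the expansion $x_j-x_i=f'(\tau_i)(\tau_j-\tau_i)+O(h^2)$ for $j\in J_i$.

For an affine vector $t_i=\alpha+\gamma^T\tau_i$, Theorem 4.1(1) gives

$$t^T\Phi^{SP}t\lesssim N(h^3+\nu)^2\|\gamma\|^2.$$

Also $\|t\|^2\gtrsim N\|\gamma\|^2$, because $|\alpha+\gamma^T\tau|\gtrsim\|\gamma\|$ on some ball of fixed radius inside $\Omega$. This proves the bound on $\lambda_{d+1}$, and it shows that $\|T^*\|\gtrsim\sqrt N$.

Finally, the distance of a row $t^T$ of $T^*$ from the span of $u_1^T,\dots,u_{d+1}^T$ is at most

$$\big(t^T\Phi^{SP}t/\lambda_{d+2}(\Phi^{SP})\big)^{1/2}\lesssim\sqrt N\,(h+\nu/h^2).$$

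Dividing by $\|T^*\|$ gives the bound on $\operatorname{dev}(T)$. □

**Proof of Theorem 6.1.** Fix $i$ and omit it from the notation of (6.1). The set $J_i\cup\{i\}$ contains a cell, so $[\tau_j-\tau_i]_{j\in J_i}$ has rank $d$ and $V$ has $s=k_i-d$ columns.

Let $w$ be the exact weight vector given by Theorem 4.1. Its existence shows that $v\ne0$. The vector $w^*$ is the exact weight vector of least norm, so

$$\alpha^{-1}=\sqrt s\,\|w^*\|\le\sqrt s\,\|w\|\lesssim1.$$

Also $\alpha\le\sqrt{k_i/(k_i-d)}\le3/2$ for $k\ge k_0$. Since $\Pi\mathbf 1=v/\alpha$, formula (6.1) factors as

$$W=V\Pi\Big[(2-\alpha)I+\frac{(1-\alpha)^2}{\alpha}\,\frac{\mathbf 1\mathbf 1^T}{s}\Big].$$

The singular values of $W$ are therefore $2-\alpha$ and $1/\alpha$, both of order one. Its columns are exact, so Theorem 2.1 gives $\lambda_{d+1+j}(\Phi^{NEML})\lesssim k\mu_j$.

The vector $w$ lies in the range of $V$, which is the range of $W$. Thus $w=W\xi$ with $\|\xi\|^2\lesssim1/k$ and $\mathbf 1^T\xi=1$. For every $t$,

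$$(t_i-w^Tt_{J_i})^2=\big(\xi^T(t_i\mathbf 1-W^Tt_{J_i})\big)^2\lesssim k^{-1}\|t_i\mathbf 1-W^Tt_{J_i}\|^2.$$

Summing over $i$ gives $\Phi^{SP}\preceq Ck^{-1}\Phi^{NEML}$. The remaining assertions follow from Theorem 4.1(3). □

**Proof of Theorem 6.2.** The upper bound is Theorem 2.1.

For the lower bound, use ideal coordinates and replace $K$ by $\beta K$ in (4.1), where $\beta=\sqrt{k/s}\in[1,\sqrt k]$. The entries of $A-I$ are now $O(\beta/k)=O((ks)^{-1/2})$. Hence $A_{ii}\in[1/2,3/2]$ for $k\ge k_0$, and $\|w_i\|^2\lesssim1/s$. The proof of Theorem 4.1 shows that the weights are still exact, and (A.11) gives

$$\sigma_{d+1+j}(A)\gtrsim\min\{1,\beta h^2j^{2/d}\}.$$

Take $W_i=w_i\mathbf 1_s^T$. Then $\|W_i\|\lesssim1$ and $\Phi=sA\Delta^{-2}A$, so

$$\lambda_{d+1+j}(\Phi)\gtrsim s\min\{1,\beta^2h^4j^{4/d}\}=\min\{s,k(jk/N)^{4/d}\}$$

for all $j$.

If linearly independent weight vectors are required and $s\le k_i-d$, add to $W_i$ a matrix $X_i$ of norm at most one, with null space spanned by $\mathbf 1_s$, such that $\mathbf 1^TX_i=0$ and $[\tau_j]_{j\in J_i}X_i=0$. The new columns are exact and independent. Since $X_i\mathbf 1_s=0$, the $i$-th term of (2.3) increases by $\|X_i^Tt_{J_i}\|^2$, and the lower bound is preserved. □
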